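# A Sharp Rule of Thumb for Combining One Strong Instrument with Many Weak Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou, Min, Wang and Zhang (2025) shorten the Wald interval of a strong instrument by adding jackknife LM and AR statistics built from many instruments. They predict the gain from a ratio $r$ of standard errors. We find the largest gain that any asymptotically valid interval can guarantee given $r$. The constants are for homoskedastic uncorrelated errors, vanishing leverage, and a linear first stage whose concentration parameter is of smaller order than the number of instruments. In that regime their interval multiplies the Wald precision by $1+r^2$. If first-stage signs are unrestricted, no interval guarantees more. If the first stage is monotone, the best guarantee is $\exp(r^2)$ for $r\le 1$ and $\mathrm e\,r^2$ for $r\ge1$. If leverage is also proportional to the squared instrument, it is $\exp(r^2)$ for every $r$. For these balanced designs we also obtain the exact constant for any amount of negative weight. The bounds are approached by using nonlinear functions of jackknife fitted values as extra instruments. Under vanishing leverage, the resulting interval is valid with heteroskedasticity, bounded clusters and no sign restriction, and is asymptotically never longer than theirs.

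## 1 Introduction

Applied researchers often have one pooled instrument and a long list of instruments from which it is formed. An example is a quarter-of-birth indicator together with its interactions with state and cohort dummies (Angrist and Krueger, 1991). Dou, Min, Wang and Zhang (2025), henceforth DMWZ, show how to use both. They combine the Wald statistic of the pooled instrument with the jackknife Lagrange multiplier (LM) and Anderson–Rubin (AR) statistics of the long list. They also give a rule of thumb: once the ratio of the two reported standard errors passes a threshold, the interval shrinks by at least a stated percentage.

Their test is optimal relative to these three statistics, in the sense of Müller (2011), and they leave global optimality aside. We ask how far the rule of thumb can be improved when every valid interval is allowed.

We answer this for homoskedastic uncorrelated errors, vanishing leverage, and a linear first stage whose concentration parameter is $o(K)$, where $K$ is the number of instruments. The DMWZ interval then has $1+r^2$ times the precision of the Wald interval. Here $r$ is the Wald standard error divided by that of the best combination of LM and AR. Whether one can do better depends on the signs of the weights that the pooled instrument puts on the observations.

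1. With unrestricted signs, $1+r^2$ is the best possible guarantee.
2. With no negative weights, the best guarantee over all designs is $\mathrm e^{r^2}$ for $r\le1$ and $\mathrm e\,r^2$ for $r\ge1$.
3. In balanced designs, where leverage is proportional to the squared instrument, suppose the negative weights total at most $w$. The best guarantee is

$$
\Lambda(r,w)=\min\Big\{(1+w)^2\mathrm e^{u^2}+w^2\mathrm e^{v^2}-2w(1+w)\mathrm e^{-uv}:\ u,v\ge0,\ (1+w)u+wv=r\Big\}.\tag{1.1}
$$

This equals $\mathrm e^{r^2}$ at $w=0$, exceeds $1+r^2$ for every finite $w$, and tends to $1+r^2$ as $w\to\infty$.

In a balanced monotone design, the DMWZ factor is therefore the first two terms of an exponential series whose whole sum is available.

The intervals that approach these bounds need neither monotonicity nor homoskedasticity for validity. They are valid in the clustered model of DMWZ with vanishing leverage, whatever the strength of the many instruments, and are asymptotically never longer than the DMWZ interval. For balanced monotone homoskedastic designs with a concentration parameter of order $K$, we also prove a strict improvement, though not its sharp size.

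**Relation to the literature.** Mikusheva and Sun (2022) give the threshold for consistent testing with many instruments. The optimality results of Chioda and Jansson (2009), Lim, Wang and Zhang (2024) and Yap (2024) concern rotation-invariant tests or functions of jackknife quadratic forms. Recent procedures such as Crudu, Mellace and Sándor (2026) and Wu, Shi and Guo (2026) also rest on quadratic forms. Our lower bounds put no restriction on the form of the interval.

Andrews and Armstrong (2017) and Angrist and Kolesár (2024) use first-stage signs to remove or reduce bias. Huntington-Klein (2020), Coussens and Spiess (2021) and Abadie, Gu and Shen (2024) reweight or select groups by estimated compliance. In our least favorable designs, the responsive groups cannot be consistently selected.

It is known that a nonlinear function of a noisy first stage, such as a posterior mean, can beat a linear one in Gaussian incidental-parameter models. See Lindsay (1985) and Bickel and Ritov (1987), and Hahn (2002) for a related many-instrument bound. Sparse mixtures, and extremal problems for the kernel $\exp(\theta\theta')$, come from minimax signal detection (Ingster and Suslina, 2003). Our central limit theorem uses the characteristic-function form of Stein's method (Tikhomirov, 1980). To our knowledge, the exact guarantees in items 2 and 3 are new, as is their attainment without any group structure.

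**Structure of the paper.** Section 2 explains the rule of thumb. Section 3 gives the model and the interval, Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendices.

**Notation.** $\mathcal N$ is a standard normal variable and $c_\alpha$ is its $1-\alpha/2$ quantile. Upright $\mathrm e$ and $\mathrm i$ are Euler's number and the imaginary unit. We write $x_-=\max(-x,0)$, $|CI|$ for the length of an interval, and $a\lesssim b$ for an inequality up to a constant free of $n$.

## 2 Rule of Thumb and Numerical Illustration

Let $z_i$ be the pooled instrument and $\Pi_i$ the first-stage mean. The pooled instrument gives observation $i$ the weight $z_i\Pi_i/z^\top\Pi$. We call the first stage *monotone* if none of these weights is negative. When the many instruments are interactions of $z$ with disjoint cells, the cell totals of the weights are the population Rotemberg weights of Goldsmith-Pinkham, Sorkin and Swift (2020).

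**Table 1.** Largest asymptotic reduction in length relative to the Wald interval that can be guaranteed, in percent, under Assumptions 1 and 2.

| $r$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Unrestricted signs (attained by DMWZ) | 11 | 29 | 45 | 55 | 68 |
| Monotone, any design | 12 | 39 | 60 | 70 | 80 |
| Balanced, negative weights at most 0.1 | 11 | 33 | 57 | 76 | 96 |
| Balanced, monotone | 12 | 39 | 68 | 86 | 99 |

Here is the intuition for a balanced design. Standardize the jackknife fitted value and multiply it by the sign of $z_i$. The result $x_i$ behaves like $\theta_i+\mathcal N$. Most $\theta_i$ are near zero, but their average under the above weights is $r$. The instrument $z_ih(x_i)$ then has relative precision close to

$$
\Big(\sum_i\frac{z_i\Pi_i}{z^\top\Pi}\,\mathbb Eh(\theta_i+\mathcal N)\Big)^2\Big/\ \mathbb Eh(\mathcal N)^2 .
$$

The DMWZ combination corresponds to $h(x)=1+rx$ and gives $1+r^2$. If the weights are nonnegative, Jensen's inequality shows that $h(x)=\mathrm e^{rx}$ gives at least $\mathrm e^{r^2}$.

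The table describes a limit in which the Wald and LM statistics are uncorrelated. It is not a forecast for the applications in DMWZ, where the estimated correlation lies between 0.24 and 0.59.

## 3 Model and Preliminaries

### 3.1 Setup

The $n$ observations are partitioned into clusters $I_1,\dots,I_G$. Let $P_W$ be the projection on the controls $W$, and $M_W=I-P_W$. After the controls are partialled out, the model is

$$
Y=X\beta+M_We,\qquad X=\Pi+M_WV .
$$

The mean $\Pi$, the pooled instrument $z\in\mathbb R^n$ and the $n\times K$ instrument matrix $Z$ are nonrandom and orthogonal to $W$, and $Z$ has rank $K$. All parameters and distributions may depend on $n$.

Let $P$ be the projection on $Z$ and $\bar P$ its cluster-diagonal part. Put $A=P-\bar P$ and $s_i^2=\sum_jA_{ij}^2$. With $R_i=(X_i,Y_i)^\top$, the leave-one-cluster-out fitted values are $\hat R_i=\sum_jA_{ij}R_j$.

### 3.2 Statistics

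Let $\hat\beta_1=z^\top Y/z^\top X$ and $\hat\beta_2=X^\top AY/X^\top AX$. As a preliminary estimator take $\tilde\beta=\hat\beta_2$ if $X^\top AX/\sqrt K>z^\top X/\|z\|$, and $\tilde\beta=\hat\beta_1$ otherwise. Any estimator satisfying (B.4) below can replace it. Put $\hat e=Y-X\tilde\beta$.

A *dictionary* consists of a fixed number $J$ of arrays of nonrandom functions $\psi_{\nu,i}:\mathbb R^2\to\mathbb R$. They may depend on the design. They are three times continuously differentiable, and they and these derivatives are uniformly bounded. For $x=(x_1,x_2)^\top$ define

$$
H_{1,i}=\frac{\sqrt K z_i}{\|z\|},\quad H_{2,i}(x)=x_1,\quad H_{3,i}(x)=x_2-\tilde\beta x_1,\quad H_{3+\nu,i}(x)=s_i\psi_{\nu,i}(x/s_i).
$$

For $\nu\le J+3$, let $h_\nu=M_W(H_{\nu,i}(\hat R_i))_{i\le n}$ and $S_\nu=h_\nu^\top\hat e$. Then $S_1,S_2,S_3$ are the Wald, LM and AR numerators at $\tilde\beta$. Set $\hat D_\nu=h_\nu^\top X$ for $\nu\ne3$, and $\hat D_3=0$. The covariance estimator is

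$$
\hat\Gamma_{\nu\nu'}=\sum_g\Big(\sum_{i\in I_g}h_{\nu,i}\hat e_i\Big)\Big(\sum_{i\in I_g}h_{\nu',i}\hat e_i\Big)+\sum_{g\ne l}\hat B_{\nu,gl}\hat B_{\nu',lg},
$$

where $\hat B_{\nu,gl}=\sum_{i\in I_g,\,j\in I_l}\hat e_iA_{ij}\nabla H_{\nu,i}(\hat R_i)^\top R_j$.

### 3.3 Augmented Combination Interval

Fix $\lambda>0$ and let $\hat\Omega=\hat\Gamma+\lambda K\operatorname{diag}(0,0,0,1,\dots,1)$. The added term allows dictionary elements to be redundant. Define

$$
\hat{\mathcal I}=\hat D^\top\hat\Omega^{-1}\hat D,\qquad 
\hat\beta=\tilde\beta+\hat D^\top\hat\Omega^{-1}S/\hat{\mathcal I},\qquad 
CI=\big[\hat\beta\pm c_\alpha\hat{\mathcal I}^{-1/2}\big].\tag{3.1}
$$

Take $CI=\mathbb R$ if $\hat\Omega$ is not positive definite or $\hat D=0$. Using only $\nu=1$ gives the Wald interval $CI_W$. Using $\nu\le3$ gives an interval $CI_3$ with the asymptotic length of the combination interval in Section 4.3 of DMWZ.

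## 4 Large-Sample Theory

### 4.1 General Assumptions

Fix a constant $C\ge10$.

**Assumption 1.**

1. The vectors $(V_i,e_i)_{i\in I_g}$ are independent across $g$ and have mean zero. Their covariance matrices have eigenvalues in $[1/C,C]$. Each of $|I_g|$, $\mathbb E(V_i^4+e_i^4)$, $|\beta|$ and the number of controls is at most $C$.
2. $K\to\infty$, every $P_{ii}>0$, and $\max_i\{P_{ii}+(P_W)_{ii}+z_i^2/\|z\|^2\}\to0$.
3. $\mu:=z^\top\Pi/\|z\|\to\infty$.
4. For large $n$, $\max_i\{|\Pi_i|+|(A\Pi)_i|\}\le C$ and $\Pi^\top A\Pi\ge\|\Pi\|^2/C$.
5. The smallest eigenvalue of the covariance matrix of
$$\Big(\frac{z^\top e}{\|z\|},\ \frac{(M_WA\Pi+AV)^\top e}{\sqrt{K+\|\Pi\|^2}},\ \frac{e^\top Ae}{\sqrt K}\Big)$$
is bounded away from zero.

These conditions parallel Assumptions 1–4 of DMWZ. The main additional restrictions are a scalar $z$ and vanishing leverage, which forces $K=o(n)$. The many instruments may be weak, in the sense that $\|\Pi\|^2/\sqrt K$ is bounded. We call an interval *valid* if its limit inferior coverage is at least $1-\alpha$ along every sequence satisfying Assumption 1.

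The next assumption is used only to evaluate length.

**Assumption 2.**

1. The pairs $(V_i,e_i)$ are uncorrelated across $i$ and share a covariance matrix with entries $\sigma_V^2,\sigma_{Ve},\sigma_e^2$. Also $P\Pi=\Pi$.
2. $\|\Pi\|^2/K\to0$.

Under Assumption 2.1, put $\gamma=\sigma_{Ve}/\sigma_e^2$, $\sigma^2=\sigma_V^2-\gamma^2\sigma_e^2$, and

$$
r_n=\frac{\|\Pi\|^2}{\sigma\sqrt K\mu},\qquad w_n=\frac{\sum_i(z_i\Pi_i)_-}{z^\top\Pi}.
$$

The design is *balanced* if $\max_i|Kz_i^2/(\|z\|^2P_{ii})-1|\to0$. This holds when $Z$ interacts $z$ with disjoint cells that have equal values of $\sum z_i^2$.

**Remark 4.1.** Under Assumption 2, the asymptotic variances of $\hat\beta_1$ and $\hat\beta_2$ in DMWZ are $\Phi_1=\sigma_e^2/\mu^2$ and $\Phi_2\sim K(\sigma_e^2\sigma_V^2+\sigma_{Ve}^2)/\|\Pi\|^4$. Their correlations satisfy $\rho_1=0$ and $1-\rho_2^2\sim\sigma_e^2\sigma^2/(\sigma_e^2\sigma_V^2+\sigma_{Ve}^2)$. Hence $r_n^2\sim(\Phi_1/\Phi_2)/(1-\rho_2^2)$, and their length ratio is $(1+r_n^2)^{-1/2}$.

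### 4.2 Validity of the Augmented Interval

**Theorem 4.1.** *Under Assumption 1, for every dictionary and every $\lambda>0$, the interval (3.1) satisfies*

$$
\liminf_n\mathbb P(\beta\in CI)\ge1-\alpha,\qquad |CI|/|CI_3|\le1+o_P(1).
$$

### 4.3 The Best Possible Efficiency Improvement

For a class $\mathcal B$ of sequences, let $\operatorname{Eff}(\mathcal B)$ be the supremum of the numbers $E>0$ for which some valid interval $CI'$, of any form, satisfies

$$
\mathbb P\big(|CI'|\le E^{-1/2}|CI_W|\big)\to1\quad\text{along every sequence in }\mathcal B.
$$

This is the best rule of thumb for $\mathcal B$. For $r>0$ and $w\ge0$, consider three classes.

- $\mathcal B(r)$ contains the sequences satisfying Assumptions 1 and 2 with $\liminf r_n\ge r$.
- $\mathcal B_+(r)$ contains those in $\mathcal B(r)$ with $z_i\ne0$ and $z_i\Pi_i\ge0$ for all $i$.
- $\mathcal B_{\rm bal}(r,w)$ contains the balanced ones in $\mathcal B(r)$ with $\limsup w_n\le w$.

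**Theorem 4.2.** *For all $r>0$, $w\ge0$ and $\alpha\in(0,1)$,*

$$
\operatorname{Eff}(\mathcal B(r))=1+r^2,\qquad
\operatorname{Eff}(\mathcal B_+(r))=\begin{cases}\mathrm e^{r^2},&r\le1,\\ \mathrm e\,r^2,&r\ge1,\end{cases}\qquad
\operatorname{Eff}(\mathcal B_{\rm bal}(r,w))=\Lambda(r,w).
$$

*Each supremum is approached by intervals of the form (3.1). With $L=1+2w$,*

$$
1+r^2+\frac{r^6}{6L^4}\le\Lambda(r,w)\le\cosh\frac{r^2}{L^2}+L^2\sinh\frac{r^2}{L^2}.\tag{4.1}
$$

**Remark 4.2.** The dictionary consists of truncated exponentials with a linear part removed. It depends on $r$, $w$, $C$, the design and the tolerance. Merging dictionaries and taking the smallest $\lambda$ preserves each guarantee, by (A.2) below. One interval therefore serves any finite list of pairs $(r,w)$.

**Remark 4.3.** The constants are the same if the classes are defined by the reported ratio $\sqrt{\Phi_1/\Phi_2}$ in place of $r_n$. By Remark 4.1 this makes the classes smaller, and they still contain the least favorable sequences, which have $\sigma_{Ve}=0$.

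The last result covers first stages of order $K$, where $\rho_1>0$.

**Proposition 4.1.** *Fix $m_1>0$ and $m_2>m_1^2$. There are a dictionary, $\lambda>0$ and $c<1$ with the following property. Suppose Assumptions 1 and 2.1 hold, the design is balanced, every $z_i\Pi_i\ge0$, $\mu/(\sigma\sqrt K)\to m_1$ and $\|\Pi\|^2/(\sigma^2K)\to m_2$. Then $\mathbb P(|CI|\le c|CI_3|)\to1$.*

## 5 Conclusion

Under Assumptions 1 and 2, the DMWZ factor $1+r^2$ is the best guarantee that the ratio of standard errors alone can give. Monotonicity raises it, and in balanced designs so does any bound on the negative weights. With vanishing leverage, the extra gain costs nothing in first-order coverage or length. We have not determined the sharp constants under heteroskedasticity, with $K$ proportional to $n$, or with $\rho_1>0$. Nor have we studied finite-sample performance.

# Appendix

## A Technical Lemmas

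Assumption 1 holds throughout. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

Let $U_i=(V_i,\beta V_i+e_i)^\top$, $\bar R_i=(\Pi_i,\beta\Pi_i)^\top$ and $y_i=\sum_jA_{ij}U_j$. Let $\bar U_g$ be the Euclidean norm of $(U_j)_{j\in I_g}$. For a function $\Xi$ of the errors, $\Xi^{-g}$ is its value when the errors of cluster $g$ are set to zero, and $\Delta_g\Xi=\Xi-\Xi^{-g}$.

Put $\tau_{ig}^2=\sum_{j\in I_g}A_{ij}^2$, $\bar\tau_{lg}^2=\sum_{i\in I_l}\tau_{ig}^2$ and $\iota^2=\max_iP_{ii}$. For $i\in I_g$ we have $s_i^2=P_{ii}-\sum_{j\in I_g}P_{ij}^2$. Since $P_{ij}^2\le P_{ii}P_{jj}$, it follows that $s_i^2/P_{ii}\to1$ uniformly. Moreover,

$$
K\ge\sum_is_i^2\sim K,\qquad\tau_{ig}\lesssim\iota s_i,\qquad\|A\|_{op}\le1,\qquad\|\bar P\|_{op}\lesssim\iota^2,\qquad\|y_i\|_4\lesssim s_i.\tag{A.1}
$$

Call an array $f=(f_i)$ of nonrandom $C^3$ functions on $\mathbb R^2$ *regular* if two conditions hold:

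- $|\nabla^kf_i|\lesssim s_i^{1-k}$ for $k=1,2,3$.
- The numbers $d_g^2=\sum_{i\in I_g}\{s_i^2+f_i(0)^2\}$ satisfy $\sum_gd_g^2\lesssim K$ and $\max_gd_g^2=o(K)$.

Regular arrays form a vector space. When no argument is shown, $f_i$ and $\nabla f_i$ are evaluated at $y_i$. Define

$$
F_g=\sum_{i\in I_g}e_if_i,\qquad F=\sum_gF_g,\qquad B_{gl}=\sum_{i\in I_g,\,j\in I_l}e_iA_{ij}\nabla f_i^\top U_j,
$$

$$
\mathcal V(f)=\sum_g\mathbb EF_g^2+\sum_{g\ne l}\sum_{i,i'\in I_g}\sum_{j,j'\in I_l}A_{ij}A_{j'i'}\,\mathbb E\Big[\{\nabla f_i^\top\mathbb E(U_je_{j'})\}\{\nabla f_{j'}^\top\mathbb E(U_{i'}e_i)\}\Big].
$$

The map $\mathcal V$ is a quadratic form of order $O(K)$. It equals $\operatorname{Var}F$ when the $f_i$ are affine.

**Lemma A.1.** *(a) If each $u_i$ is a function of the errors outside the cluster of $i$, then*

$$
\mathbb E\Big(\sum_ie_iu_i\Big)^2\lesssim\sum_i\Big\{\mathbb Eu_i^2+\sum_l\mathbb E(\Delta_lu_i)^2\Big\}.
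$$

*The same holds with $V_i$ in place of $e_i$.*

*(b) Let $\Xi:(\mathbb R^2)^n\to\mathbb R$ be $C^2$, with $|\nabla_i\Xi|\le c_i$ and $|\nabla^2\Xi[x,x]|\le\sum_ic_i|x_i|^2/s_i$ everywhere. Then $\operatorname{Var}\Xi(y)\lesssim\sum_ic_i^2$.*

**Lemma A.2.** *Let $f$ be regular.*

*(a) $\|\sum_gF_g^2+\sum_{g\ne l}B_{gl}B_{lg}-\mathcal V(f)\|_1=o(K)$. This remains true with $U_j+\bar R_j$ in place of $U_j$ in the definition of $B_{gl}$.*

*(b) If $\mathcal V(f)/K\to v_0$, then $v_0\ge0$ and $F/\sqrt K\rightsquigarrow N(0,v_0)$.*

We next define the population version of (3.1). Multiply $H_2$ by $\{K/(K+\|\Pi\|^2)\}^{1/2}$, which does not change the interval. Let $H^\circ$ be $H$ with $\beta$ in place of $\tilde\beta$, and put

$$
f^\circ_{\nu,i}(y)=H^\circ_{\nu,i}\Big(\sum_jA_{ij}\bar R_j+y\Big),\qquad f_{\nu,i}=f^\circ_{\nu,i}-(P_W\mathbb Ef^\circ_\nu)_i,\qquad D_\nu=\Pi^\top\mathbb Ef_\nu^\circ .
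$$

Each $f_\nu^\circ$ is regular by Assumptions 1.2 and 1.4. So is $f_\nu$, because $\|\mathbb Ef_\nu^\circ\|^2\lesssim K$ and $\max_i(P_W)_{ii}\to0$. Note that $D_3=0$.

Define the symmetric matrix $\Gamma$ by $c^\top\Gamma c=\mathcal V(\sum_\nu c_\nu f_\nu)$, and let $\Omega=\Gamma+\lambda K\operatorname{diag}(0,0,0,1,\dots,1)$. By Lemma A.2(b), every limit point of $\Gamma/K$ is positive semidefinite. The leading $3\times3$ block of $\Gamma/K$ is the matrix in Assumption 1.5. Hence every limit point of $\Omega/K$ is positive definite. For large $n$ we may therefore define

$$
\mathcal I=D^\top\Omega^{-1}D=\max_{c\ne0}\frac{(c^\top D)^2}{c^\top\Omega c}=\max_c\{2c^\top D-c^\top\Omega c\}.\tag{A.2}
$$

**Lemma A.3.** *We have $\|\hat D-D\|=o_P(\|D\|)$, $\hat\Gamma-\Gamma=o_P(K)$, and*

$$
S_\nu=f_\nu^\top e-\hat D_\nu(\tilde\beta-\beta)+o_P(\sqrt K).
$$

Under Assumption 2.1, let $\varsigma_i=\operatorname{sign}z_i$, with $\operatorname{sign}0=1$. Put $\omega_i=\sqrt K|z_i|/\|z\|$ and $\theta_i=\varsigma_i\Pi_i/(\sigma s_i)$. Balance means that $\omega_i/s_i\to1$ uniformly.

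**Lemma A.4.** *Fix $a\in\mathbb R$, $b>0$ and $\epsilon>0$. Let $\phi_i:\mathbb R\to\mathbb R$ be $C^3$ functions that depend only on the design. Suppose they and their first three derivatives are uniformly bounded, and each is constant outside a common bounded interval. There are a dictionary and $\lambda>0$ with the following property. Under Assumption 2.1 and $\|\Pi\|^2=O(K)$, for large $n$ some vector $c$ satisfies*

$$
c^\top D\ge a\sqrt K\mu+(b-o(1))\frac{\|\Pi\|^2}{\sigma}+\sum_is_i\varsigma_i\Pi_i\,\mathbb E\phi_i(\theta_i+\mathcal N)-\epsilon\sum_is_i|\Pi_i|,\tag{A.3}
$$

$$
\frac{c^\top\Omega c}{\sigma_e^2}\le\sum_i\mathbb E\big[a\omega_i+s_ib(\theta_i+\mathcal N)+s_i\phi_i(\theta_i+\mathcal N)\big]^2+\epsilon K.\tag{A.4}
$$

*Under Assumption 2.2, (A.4) also holds with every $\theta_i$ replaced by zero.*

**Lemma A.5.** *Let $\varrho$ be $C^3$, with $|\varrho^{(k)}(x)|\le C_0\mathrm e^{C_0|x|}$ for $0\le k\le3$ and $\varrho\ge0$ on $[C_0,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\varrho^M(x)=\varrho(x)\chi(x/M)$. There are numbers $\epsilon_M\to0$, depending only on $C_0$, such that for large $M$ we have $\|\varrho^M(\mathcal N)-\varrho(\mathcal N)\|_2\le\epsilon_M$ and*

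$$
\mathbb E\varrho^M(\theta+\mathcal N)\ge\min\{\mathbb E\varrho(\theta+\mathcal N),0\}-\epsilon_M\quad\text{for all }\theta\ge0.
$$

For the last lemma, let $p=1+w$ and let $(u,v)$ attain (1.1). If $w=0$, then $u=r$ and we take $v=1$. Define

$$
h_*(x)=p\,\mathrm e^{ux-u^2/2}-w\,\mathrm e^{-vx-v^2/2},\qquad\bar h(\theta)=\mathbb Eh_*(\theta+\mathcal N)=p\,\mathrm e^{u\theta}-w\,\mathrm e^{-v\theta}.
$$

Put $b=\bar h'(u)$, $a=\bar h(u)-bu$ and $\kappa=\bar h(-v)+bv-a$.

**Lemma A.6.** *We have $u,v,b>0$ and $\mathbb Eh_*(\mathcal N)^2=\Lambda(r,w)=a+br-\kappa w$. The function $\bar h(\theta)-a-b\theta$ is nonnegative for $\theta\ge0$. If $w>0$, then $\kappa>0$ and this function is at most $\kappa$ for $\theta\le0$. Finally, (4.1) holds.*

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

(a) Pairs in the same cluster contribute $O(\sum_i\mathbb Eu_i^2)$. Let $i\in I_g$ and $j\in I_l$ with $g\ne l$. Integrating over cluster $l$, and then over cluster $g$, gives

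$$
\mathbb E(e_iu_ie_ju_j)=\mathbb E\{e_i(\Delta_lu_i)\,e_j(\Delta_gu_j)\}.
$$

Since $e_i$ is independent of $\Delta_lu_i$, and $e_j$ of $\Delta_gu_j$, this is $O(\|\Delta_lu_i\|_2^2+\|\Delta_gu_j\|_2^2)$. Sum over pairs and use the bound on cluster sizes.

(b) Put $L_g(y)=(\sum_iA_{ij}\nabla_i\Xi(y))_{j\in I_g}$ and $q_g=\sum_ic_i\tau_{ig}^2/s_i$. Since $|\Delta_gy_i|\le\tau_{ig}\bar U_g$, Taylor's theorem gives

$$
|\Delta_g\Xi|\le|L_g(y^{-g})|\bar U_g+q_g\bar U_g^2,\qquad|L_g(y)-L_g(y^{-g})|\le q_g\bar U_g.
$$

As $y^{-g}$ is independent of $\bar U_g$, we get $\mathbb E(\Delta_g\Xi)^2\lesssim\mathbb E|L_g(y)|^2+q_g^2$. Now $\sum_g|L_g(y)|^2\le\sum_ic_i^2$ because $\|A\|_{op}\le1$. Also

$$
\sum_gq_g^2\le\sum_g\Big(\sum_ic_i^2\tau_{ig}^2/s_i^2\Big)\Big(\sum_i\tau_{ig}^2\Big)\lesssim\sum_ic_i^2.
$$

The Efron–Stein inequality $\operatorname{Var}\Xi\le\sum_g\mathbb E(\Delta_g\Xi)^2$ completes the proof. ∎

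### B.2 Proof of Lemma A.2

(a) Expand both sums into terms $\omega\,\zeta\,\varphi\,\tilde\varphi$ with a nonrandom weight $\omega$.

- In $F_g^2$, take $\omega=d_g^2$, $\zeta=e_ie_{i'}$, $\varphi=f_i/d_g$ and $\tilde\varphi=f_{i'}/d_g$. The last two factors are bounded in $L^4$ and independent of $\zeta$.
- In $B_{gl}B_{lg}$, take $\omega=A_{ij}A_{j'i'}$. Let $\varphi$ and $\tilde\varphi$ be partial derivatives of $f_i$ and $f_{j'}$, which are bounded. Let $\zeta$ be the matching coordinate of $U_je_{j'}$ times that of $U_{i'}e_i$.

In both cases $\|\zeta\|_2\lesssim1$, and $\mathcal V(f)=\sum\omega\,\mathbb E\zeta\,\mathbb E(\varphi\tilde\varphi)$. Adding the bounded vectors $\bar R_j$ to $U_j$ changes neither fact. The terms whose $\zeta$ involves cluster $g$ have total absolute weight $O(d_g^2)$.

Replace $\zeta$ by $\zeta1\{|\zeta|\le M\}$. In the first sum, also apply $x\mapsto M\tanh(x/M)$ to $\varphi$ and $\tilde\varphi$. This changes the sums in $L^1$, and their centering, by $O(K/M)$. It therefore suffices to treat fixed $M$, so that all factors are bounded.

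Consider the second moment of $\sum\omega(\zeta-\mathbb E\zeta)\varphi\tilde\varphi$. Pairs of terms whose $\zeta$'s share a cluster contribute $O(\sum_gd_g^4)=o(K^2)$. For any other pair, set the clusters of the first $\zeta$ to zero in all four $\varphi$-factors. By (A.1), each factor changes by $O(\iota)$ in $L^1$, and afterwards the expectation is zero. The second moment is thus $o(K^2)$.

It remains to treat $\Xi(y)=\sum\omega(\mathbb E\zeta)\varphi\tilde\varphi$. Let $i\in I_g$. In the first sum, a factor depending on $y_i$ has gradient $O(1/d_g)$ and Hessian $O(1/(d_gs_i))$. In the second, it has gradient $O(1/s_i)$ and Hessian $O(1/s_i^2)$, and the terms containing such a factor have total absolute weight $O(\sum_l\tau_{il}\bar\tau_{gl})=O(s_id_g)$. Lemma A.1(b) therefore applies with $c_i$ a multiple of $d_g$. It gives $\operatorname{Var}\Xi=O(K)$, which proves (a).

(b) **Step 1: a differential identity.** We have $\Delta_gF=F_g+\sum_ie_i\Delta_gf_i$ and $\|F_g\|_4\lesssim d_g$. Also $|\Delta_gf_i|\lesssim\tau_{ig}\bar U_g$, and $|\Delta_l\Delta_gf_i|\lesssim\tau_{ig}\tau_{il}\bar U_g\bar U_l/s_i$ for $l\ne g$. Lemma A.1(a) then gives $\|\Delta_gF\|_2\lesssim d_g$.

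Let $\mathcal E=\exp(\mathrm itF/\sqrt K)$, with $t$ in a bounded set. Then $\mathbb E(F_g\mathcal E^{-g})=0$. Using $|1-\mathrm e^{-\mathrm ix}-\mathrm ix|\lesssim|x|^{3/2}$ and Hölder's inequality,

$$
\frac{\mathbb E(F\mathcal E)}{\sqrt K}=\frac{\mathrm it}K\,\mathbb E\Big(\mathcal E\sum_gF_g\Delta_gF\Big)+O\Big(K^{-5/4}\sum_gd_g^{5/2}\Big).\tag{B.1}
$$

The remainder is $o(1)$. For $i\in I_l$ put $u_i=\sum_{g\ne l}F_g^{-l}\Delta_gf_i$, which does not involve cluster $l$. Then

$$
\sum_gF_g\Delta_gF=\sum_gF_g^2+\sum_{g\ne l}(\Delta_lF_g)(\Delta_gF_l)+\sum_ie_iu_i.\tag{B.2}
$$

**Step 2: the first two sums.** Let $E_{ig}=\Delta_gf_i-\sum_{j\in I_g}A_{ij}\nabla f_i^\top U_j$. By (A.1),

$$
|E_{ig}|\lesssim\tau_{ig}\bar U_g\min(1,\iota\bar U_g).
$$

Hence $\|\Delta_lF_g-B_{gl}\|_2\lesssim\iota\bar\tau_{gl}$, while $\|B_{gl}\|_2\lesssim\bar\tau_{gl}$. By part (a), the first two sums in (B.2) equal $\mathcal V(f)$ up to $o(K)$ in $L^1$.

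**Step 3: the last sum.** For $i\in I_l$ we have $\mathbb E(\mathcal E^{-l}e_iu_i)=0$. Therefore

$$
\Big|\mathbb E\Big(\mathcal E\sum_ie_iu_i\Big)\Big|\lesssim K^{-1/2}\sum_l\sum_{i\in I_l}d_l\|u_i\|_2\lesssim\Big(\sum_i\mathbb Eu_i^2\Big)^{1/2}.
$$

We show that $\sum_i\mathbb Eu_i^2=o(K^2)$. Write

$$
u_i=\nabla f_i^\top\sum_g\sum_{j\in I_g}A_{ij}U_jF_g-\sum_{g\ne l}(\Delta_lF_g)(\Delta_gf_i)+\sum_gF_gE_{ig}.
$$

Since $\|A\|_{op}\le1$, the first terms contribute $O(\sum_g\mathbb E\bar U_g^2F_g^2)=O(K)$. The second term has $L^2$ norm $O(\sum_g\bar\tau_{gl}\tau_{ig})=O(s_i)$, so these terms also contribute $O(K)$.

For the third term, let $\bar f_g=\sum_{j\in I_g}|f_j|$. Then $|F_gE_{ig}|\lesssim\tau_{ig}\bar f_g\bar U_g^2\min(1,\iota\bar U_g)$, so $\mathbb E(F_gE_{ig})^2\lesssim\tau_{ig}^2d_g^2$. For $g\ne k$, use $\bar f_g\lesssim\bar f_g^{-k}+d_g\bar U_k$, where $\bar f_g^{-k}$ involves neither cluster. Together with the same bound for $\bar f_k$, this gives

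$$
\mathbb E|F_gE_{ig}F_kE_{ik}|\lesssim\iota^2\tau_{ig}\tau_{ik}d_gd_k.
$$

The third term thus has second moment $O(s_i^2\max_gd_g^2+\iota^2s_i^2K)$. Its sum over $i$ is $o(K^2)$.

**Step 4: conclusion.** By (B.1), the characteristic function $\varphi_n(t)=\mathbb E\mathcal E$ satisfies $\varphi_n'(t)=-v_0t\varphi_n(t)+o(1)$ uniformly on bounded sets. Hence $\varphi_n(t)\to\exp(-v_0t^2/2)$. Since $|\varphi_n|\le1$, we have $v_0\ge0$. ∎

### B.3 Proof of Lemma A.3

**Step 1: the controls.** Normalize $W^\top W=I$ and put $\varpi_g^2=\sum_{i\in I_g}(P_W)_{ii}$. Then $\sum_g\varpi_g^2\lesssim1$ and $\max_g\varpi_g\to0$. Since $AW=-\bar PW$,

$$
\hat R_i=\sum_jA_{ij}\bar R_j+y_i+\xi_i,\qquad\xi_i=\Big(\sum_jU_jW_j^\top\Big)(\bar PW)_i .
$$

The matrix in parentheses is $O_P(1)$, and $|(\bar PW)_i|\lesssim s_i\varpi_g$ for $i\in I_g$.

Let $h_\nu^\circ$ be $h_\nu$ computed with $H^\circ$, and let $q_i=f^\circ_{\nu,i}(y_i+\xi_i)-f^\circ_{\nu,i}(y_i)$. Then

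$$
h^\circ_\nu-f_\nu=q-WW^\top(q+f^\circ_\nu-\mathbb Ef_\nu^\circ).
$$

We have $\|q\|=O_P(1)$, and Lemma A.1(b) gives $W^\top(f_\nu^\circ-\mathbb Ef_\nu^\circ)=O_P(1)$. Thus $|h^\circ_{\nu,i}-f_{\nu,i}|\le\varpi_gO_P(1)$, uniformly in $g$ and $i\in I_g$.

Expand $q_i$ to first order in $\xi_i$. The linear part of $q^\top e$ is $O_P(1)$, by Lemma A.1(a) applied to products of coordinates of $\nabla f_{\nu,i}$ and $(\bar PW)_i$. The remainder is $O_P(\sum_g\varpi_g^2\bar U_g)=O_P(1)$. The same argument applies to $q^\top V$.

Lemma A.1 also gives $f_\nu^\top e=O_P(\sqrt K)$, $f_\nu^\top V=O_P(\sqrt K)$ and $\Pi^\top f^\circ_\nu=D_\nu+O_P(\|\Pi\|)$. Consequently,

$$
h_\nu^{\circ\top}e=f_\nu^\top e+O_P(1),\qquad h_\nu^{\circ\top}X=D_\nu+O_P(\sqrt K+\|\Pi\|).\tag{B.3}
$$

We have $D_1=\sqrt K\mu$, and $D_2\gtrsim\sqrt K\|\Pi\|$ whenever $\|\Pi\|^2\ge K$. Hence $\sqrt K+\|\Pi\|=o(\|D\|)$, which proves the claim about $\hat D$.

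**Step 2: the preliminary estimator.** Let $c_n=\|\Pi\|^2/\sqrt K$. We claim that

$$
(\tilde\beta-\beta)^2(1+c_n)=o_P(1).\tag{B.4}
$$

By (B.3), $z^\top X/\|z\|=\mu+O_P(1)$ and $\hat\beta_1-\beta=O_P(1/\mu)$. Also

$$
X^\top AM_We=O_P(\sqrt K+\|\Pi\|),\qquad X^\top AX=\Pi^\top A\Pi\,(1+o_P(1))+O_P(\sqrt K).
$$

So $\hat\beta_1$ satisfies (B.4) if $c_n=O(\mu)$, and $\hat\beta_2$ satisfies it if $c_n\to\infty$. With probability tending to one, $\hat\beta_1$ is selected if $c_n=O(1)$, and $\hat\beta_2$ is selected if $c_n/\mu\to\infty$. A subsequence argument gives (B.4).

For $\nu\ne3$, $S_\nu=h_\nu^{\circ\top}e-\hat D_\nu(\tilde\beta-\beta)$ exactly. By (B.4),

$$
S_3=h_3^{\circ\top}e-2(\tilde\beta-\beta)X^\top AM_We+(\tilde\beta-\beta)^2X^\top AX=h_3^{\circ\top}e+o_P(\sqrt K).
$$

With (B.3), this proves the claim about $S$.

**Step 3: the covariance estimator.** Uniformly in $i$,

$$
|\hat e_i-e_i|+|R_i-\bar R_i-U_i|\le o_P(1)(1+|U_i|),\qquad\nabla H_{\nu,i}(\hat R_i)-\nabla f_{\nu,i}=o_P(1).
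$$

Also $h_3-h_3^\circ=o_P(1)\,h_2^\circ$ by (B.4), and $h_\nu=h_\nu^\circ$ otherwise. Let $F_{\nu,g}$ and $B_{\nu,gl}$ be built from $f_\nu$, the latter with $U_j+\bar R_j$. By Step 1 and Markov's inequality,

$$
\sum_g\Big(\sum_{i\in I_g}h_{\nu,i}\hat e_i-F_{\nu,g}\Big)^2\le\sum_g(1+\bar U_g)^2\Big\{O_P(1)\varpi_g^2+o_P(1)\sum_{i\in I_g}\sum_{\nu'}f_{\nu',i}^2\Big\}=o_P(K),
$$

$$
\sum_{g\ne l}(\hat B_{\nu,gl}-B_{\nu,gl})^2\le o_P(1)\sum_{g\ne l}\bar\tau_{gl}^2(1+\bar U_g)^2(1+\bar U_l)^2=o_P(K).
$$

The Cauchy–Schwarz inequality, Lemma A.2(a) and polarization give $\hat\Gamma-\Gamma=o_P(K)$. ∎

### B.4 Proof of Lemma A.4

Let $\eta_*=(1+\gamma\beta,-\gamma)^\top/\sigma$. Then $\eta_*^\top U_j=(V_j-\gamma e_j)/\sigma$ and $\eta_*^\top\bar R_j=\Pi_j/\sigma$. The vector $\eta_*$ lies in a compact set determined by $C$. Take a finite $\delta$-net of that set. For each $\eta$ in the net, put the array $\psi_i(x)=\varsigma_i\phi_i(\varsigma_i\eta^\top x)$ in the dictionary.

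Choose a net point $\eta$ within $\delta$ of $\eta_*$. Let $x_i=\varsigma_i\eta_*^\top(\sum_jA_{ij}\bar R_j+y_i)/s_i$, and define $\tilde x_i$ in the same way with $\eta$. There is a vector $c$, with a single nonzero dictionary coefficient equal to one, such that

$$
f_i^\circ:=\sum_\nu c_\nu f^\circ_{\nu,i}=\varsigma_i\{a\omega_i+s_ibx_i+s_i\phi_i(\tilde x_i)\}.
$$

We use three approximations.

First, $\eta_*$ and $(-\beta,1)^\top$ are bounded and have determinant $1/\sigma$. Hence $\tilde x_i=(1+O(\delta))x_i+O(\delta)(Ae)_i/s_i$. Because $\phi_i'$ has bounded support, $\|\phi_i(\tilde x_i)-\phi_i(x_i)\|_2\lesssim\delta$ for small $\delta$.

Second, $x_i=\theta_i-\varsigma_i(\bar P\Pi)_i/(\sigma s_i)+N_i$, where $N_i=\varsigma_i\eta_*^\top y_i/s_i$ and $\|\bar P\Pi\|=o(\|\Pi\|)$.

Third, $N_i$ has mean zero and variance one. It is a sum of independent cluster terms whose absolute third moments total $O(\iota)$. By Lindeberg's replacement bound, $|\mathbb E\varphi(N_i)-\mathbb E\varphi(\mathcal N)|\lesssim\iota\sup|\varphi'''|$. This applies uniformly to all translates of $\phi_i$ and of $x\mapsto(bx+\phi_i(x))^2$.

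Inserting these in $c^\top D=\sum_i\Pi_i\mathbb Ef_i^\circ$ gives (A.3), with $O(\delta+\iota)$ in place of $\epsilon$.

Now let $f=\sum_\nu c_\nu f_\nu$. The first part of $\mathcal V(f)$ is

$$
\sigma_e^2\,\mathbb E\|f^\circ-P_W\mathbb Ef^\circ\|^2\le\sigma_e^2\,\mathbb E\|f^\circ\|^2.
$$

By the three approximations, $\mathbb E\|f^\circ\|^2$ differs from the sum in (A.4) by at most $O(\delta K)+o(K)$. The constant in $O(\delta K)$ does not depend on $\|\Pi\|$. To see this, note that $|x_i|\lesssim1+|(Ae)_i|/s_i$ whenever $\phi_i(\tilde x_i)\ne\phi_i(x_i)$.

For the second part, $\eta_*^\top\mathbb E(U_je_{j'})=0$ for all $j,j'$, and $\nabla f_i=b\eta_*+\phi_i'(\tilde x_i)\eta$. This part is therefore $O(\delta^2K)$. The ridge adds $\lambda K$. Taking $\delta$ and $\lambda$ small proves (A.3) and (A.4).

The last claim holds because $x\mapsto bx+\phi_i(x)$ is uniformly Lipschitz and $\sum_is_i^2\theta_i^2=\|\Pi\|^2/\sigma^2$. ∎

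### B.5 Proof of Lemma A.5

The $L^2$ claim follows from the exponential envelope. If $0\le\theta\le M/2$, then $\varrho^M(\theta+\mathcal N)=\varrho(\theta+\mathcal N)$ unless $|\mathcal N|>M/2$. The two expectations thus differ by $O(\mathrm e^{C_0M/2-M^2/16})$.

If $\theta>M/2$ and $M\ge4C_0$, then $\varrho^M(\theta+\mathcal N)\ge0$ unless $\mathcal N<-M/4$. Since $|\varrho^M|\le C_0\mathrm e^{2C_0M}$, its expectation is at least $-C_0\mathrm e^{2C_0M-M^2/32}$. ∎

### B.6 Proof of Lemma A.6

Direct integration gives $\mathbb Eh_*(\mathcal N)^2=\Lambda=p\bar h(u)-w\bar h(-v)$. The last expression equals

$$
p(a+bu)-w(a+\kappa-bv)=a+br-\kappa w.
$$

If $w=0$, then $\bar h$ is convex and lies above its tangent at $u=r$.

Let $w>0$. Along the constraint in (1.1), the derivative of the objective in the direction $(1/p,-1/w)$ is

$$
2\{pu(\mathrm e^{u^2}-\mathrm e^{-uv})-wv(\mathrm e^{v^2}-\mathrm e^{-uv})\}.
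$$

It is negative at $u=0$ and positive at $v=0$. So the minimizer is interior and the derivative vanishes there, which says that $\bar h'(u)=\bar h'(-v)=b$. The function $\bar h'$ is positive and strictly convex. Hence $\bar h(\theta)-a-b\theta$ increases up to $-v$, where it equals $\kappa$. It then decreases up to $u$, where it equals zero, and increases afterwards. This proves both inequalities.

The choice $u=v=r/L$ gives the upper bound in (4.1). For the lower bound, write the objective as

$$
\sum_{j\ge0}\frac{\{pu^j-w(-v)^j\}^2}{j!}.
$$

Keep the terms $j=0,1,3$, and note that $pu^3+wv^3\ge r^3/L^2$ by Jensen's inequality. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 4.1

Pass to a subsequence along which $\Gamma/K\to\Gamma_0$, $\Omega/K\to\Omega_0$ and $D/\|D\|\to d$. Lemma A.2(b) and the Cramér–Wold device give $(f_\nu^\top e)_\nu/\sqrt K\rightsquigarrow N(0,\Gamma_0)$. By Lemma A.3, $\hat{\mathcal I}/\mathcal I\to1$ in probability, and

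$$
\hat{\mathcal I}^{1/2}(\hat\beta-\beta)=\frac{\hat D^\top\hat\Omega^{-1}\{(f_\nu^\top e)_\nu+o_P(\sqrt K)\}}{\hat{\mathcal I}^{1/2}}\rightsquigarrow N\Big(0,\frac{d^\top\Omega_0^{-1}\Gamma_0\Omega_0^{-1}d}{d^\top\Omega_0^{-1}d}\Big).
$$

The variance is at most one because $\Gamma_0\le\Omega_0$. This proves the coverage claim.

The same argument applies to $CI_3$. Its population precision $\mathcal I_3$ is the maximum in (A.2) over vectors supported on the first three coordinates. Hence $\mathcal I\ge\mathcal I_3$. ∎

### C.2 Proof of Theorem 4.2

Inequality (4.1) is part of Lemma A.6. Under Assumption 2, Lemma A.3 gives

$$
\frac{|CI_W|^2}{|CI|^2}=(1+o_P(1))\frac{\sigma_e^2\mathcal I}{\mu^2},\qquad\frac{\sigma_e^2\mathcal I}{\mu^2}\ge\frac{\{c^\top D/(\sqrt K\mu)\}^2}{c^\top\Omega c/(\sigma_e^2K)}\quad\text{for all }c\ne0.\tag{C.1}
$$

Steps 1–3 show that the stated values can be approached. Steps 4–6 show that they cannot be exceeded.

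**Step 1: unrestricted signs.** Apply Lemma A.4 with $a=1$, $b=r$ and $\phi_i=0$. Its proof shows that the last term of (A.3) is then absent. So the right side of (C.1) has limit inferior at least $(1+r^2)^2/(1+r^2+\epsilon)$.

**Step 2: balanced designs.** Take $a,b,\kappa$ from Lemma A.6, and let $\varrho(x)=h_*(x)-a-bx$. This function is positive for large $x$. If $w>0$, it is negative for very negative $x$.

Choose $M$ with $\epsilon_M\le\epsilon$ and set $\phi_i=\varrho^M$. Lemmas A.5 and A.6 give $\mathbb E\phi_i(\theta+\mathcal N)\ge-\epsilon$ for $\theta\ge0$. If $w>0$, applying Lemma A.5 to $-\varrho(-x)$ gives $\mathbb E\phi_i(\theta+\mathcal N)\le\kappa+\epsilon$ for $\theta\le0$. If $w=0$, this bound holds after redefining $\kappa=\sup|\varrho^M|$, which leaves $\kappa w=0$.

Balance gives

$$
\sum_is_i(\varsigma_i\Pi_i)_-=(1+o(1))\sqrt K\mu w_n,\qquad\sum_is_i|\Pi_i|=(1+o(1))\sqrt K\mu(1+2w_n).
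$$

By (A.3) and (A.4),

$$
\liminf\frac{c^\top D}{\sqrt K\mu}\ge a+br-\kappa w-2\epsilon L=\Lambda-2\epsilon L,\qquad\limsup\frac{c^\top\Omega c}{\sigma_e^2K}\le(\sqrt\Lambda+\epsilon)^2+\epsilon.
$$

Letting $\epsilon\to0$ in (C.1) gives $\operatorname{Eff}(\mathcal B_{\rm bal}(r,w))\ge\Lambda(r,w)$.

**Step 3: monotone first stage in any design.** Put $b=\min(r,1)$ and $a=1-b^2$. Let $t_i\in(0,1]$ solve $bs_i(1-t_i^2)=a\omega_it_i$, and put $k_i=bs_i/t_i$. Define

$$
\varrho_i(x)=\frac b{t_i}\Big\{\mathrm e^{t_ix-3t_i^2/2}-(1-t_i^2)-t_ix\Big\}.
$$

With $y=t_i(x-3t_i/2)$, this equals $b\{(\mathrm e^y-1-y)/t_i-t_i/2\}$. It is therefore nonnegative for $x\ge5/2$, and it satisfies the conditions of Lemma A.5 with one $C_0$ for all $i$. Moreover,

$$
\mathbb E\varrho_i(\theta+\mathcal N)=\frac b{t_i}\Big\{\mathrm e^{t_i\theta-t_i^2}-1-(t_i\theta-t_i^2)\Big\}\ge0,
$$

$$
\mathbb E[a\omega_i+s_ib\mathcal N+s_i\varrho_i(\mathcal N)]^2=k_i^2\mathrm e^{-t_i^2}.
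$$

We claim that $\sum_ik_i^2\mathrm e^{-t_i^2}\le K\mathrm e^{-b^2}$. If $b=1$, then $t_i=1$ and the claim is immediate. If $b<1$, put $x=b^2-t_i^2\in[-1,1]$. Then

$$
\mathrm e^{x}\le1+x+\frac{x^2}a=\frac{(1-t_i^2)^2}a+t_i^2.
$$

Multiplying by $k_i^2$ and summing gives $\mathrm e^{b^2}\sum_ik_i^2\mathrm e^{-t_i^2}\le\sum_i(a\omega_i^2+b^2s_i^2)\le K$, as claimed.

Choose $M$ with $\epsilon_M\le\epsilon$ and set $\phi_i=\varrho_i^M+2\epsilon$. Every $\theta_i$ is nonnegative, so the last two terms of (A.3) have a nonnegative sum. Hence

$$
\liminf\frac{c^\top D}{\sqrt K\mu}\ge a+br,\qquad\limsup\frac{c^\top\Omega c}{\sigma_e^2K}\le(\mathrm e^{-b^2/2}+3\epsilon)^2+\epsilon.
$$

Thus $\operatorname{Eff}(\mathcal B_+(r))\ge(a+br)^2\mathrm e^{b^2}$, which is the stated value.

**Step 4: the least favorable design.** Take $K$ cells of $m$ observations each, with $K,m\to\infty$. Use singleton clusters and no controls. Let $z_i=\pm1$, and let $Z$ interact $z$ with the cell dummies. Then $P_{ii}=1/m$ and the design is balanced.

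For $i$ in cell $k$, let $\Pi_i=z_i\vartheta_k/\sqrt m$, and let $(X_i,Y_i)$ be independent $N((\Pi_i,\beta\Pi_i),I_2)$. The cell sums $(T_k,Q_k)=m^{-1/2}\sum z_i(X_i,Y_i)$ are sufficient, and they are independent $N((\vartheta_k,\beta\vartheta_k),I_2)$.

Put $\pi=K^{-1/4}$. With $p,u,v$ as in Lemma A.6, draw the $\vartheta_k$ independently:

$$
\vartheta_k=\begin{cases}u&\text{with probability }\pi p/u,\\-v&\text{with probability }\pi w/v,\\0&\text{otherwise.}\end{cases}
$$

For fixed $\delta\in\mathbb R$, set $\beta=\delta/(\pi\sqrt K)$. Let $\mathbb P_\delta$ be the law of the data averaged over $\vartheta$.

By Chebyshev's inequality, there are sets $\Theta_n$ of probability tending to one on which, uniformly,

$$
\frac{\sum_k\vartheta_k}{\pi K}\to1,\qquad\frac{\sum_k\vartheta_k^2}{\pi K}\to r,\qquad\frac{\sum_k(\vartheta_k)_-}{\pi K}\to w.
$$

Take any sequence $\vartheta\in\Theta_n$. Then $\mu\sim\pi\sqrt K\to\infty$, $\|\Pi\|^2/K\to0$ and $A\Pi=(1-1/m)\Pi$. The matrix in Assumption 1.5 tends to $\operatorname{diag}(1,1,2)$. So Assumption 1 holds for every $\delta$. For $\delta=0$, the sequence belongs to $\mathcal B_{\rm bal}(r,w)$, and $\pi\sqrt K|CI_W|\to2c_\alpha$ in probability.

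**Step 5: the lower bound on length.** Relative to $N(0,I_2)$, the density of one pair $(T,Q)$ is

$$
\ell_\delta=\mathbb E_\vartheta\exp\{\vartheta T-\vartheta^2/2+\beta\vartheta Q-\beta^2\vartheta^2/2\}.
$$

For large $n$, $\ell_0\ge1/2$. Pointwise, $\ell_0\to1$ and $\sqrt K(\ell_\delta-\ell_0)\to\delta Qh_*(T)$. Both sequences are dominated by $C'\mathrm e^{C'(|T|+|Q|)}$ for some constant $C'$.

Under $\mathbb P_0$, the variables $\sqrt K(\ell_\delta/\ell_0-1)$ and $\delta Qh_*(T)$ have mean zero and bounded third absolute moments. By dominated convergence, their difference tends to zero in mean square, and $\mathbb E_0Q^2h_*(T)^2\to\Lambda$. Expanding the logarithm and applying Lyapunov's theorem gives

$$
\log\frac{d\mathbb P_\delta}{d\mathbb P_0}=\delta\mathcal S_n-\frac{\delta^2\Lambda}2+o_P(1),\qquad\mathcal S_n=\frac1{\sqrt K}\sum_kQ_kh_*(T_k)\rightsquigarrow N(0,\Lambda).
$$

In particular, each $\mathbb P_\delta$ is contiguous to $\mathbb P_0$. For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) says that every estimator $\hat\delta$ and every $x>0$ satisfy

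$$
\sup_{\text{finite }\mathcal F\subset\mathbb R}\ \liminf_n\ \max_{\delta\in\mathcal F}\ \mathbb P_\delta(|\hat\delta-\delta|>x)\ge\mathbb P(|\mathcal N|>x\sqrt\Lambda).\tag{C.2}
$$

Suppose a valid interval $CI'$ guarantees the factor $E$ on $\mathcal B_{\rm bal}(r,w)$. Its coverage property holds along every sequence in $\Theta_n$, and so does its length property at $\delta=0$. Both therefore hold uniformly on $\Theta_n$, and hence after averaging over $\vartheta$.

Fix $x>c_\alpha E^{-1/2}$. Then $\mathbb P_0(\pi\sqrt K|CI'|\le2x)\to1$. By contiguity, the same is true under each $\mathbb P_\delta$. Let $\hat\delta$ be $\pi\sqrt K$ times the midpoint of $CI'$ on this event, and zero otherwise. Coverage implies

$$
\limsup_n\mathbb P_\delta(|\hat\delta-\delta|>x)\le\alpha\quad\text{for every }\delta.
$$

By (C.2), $x\sqrt\Lambda\ge c_\alpha$. Letting $x\downarrow c_\alpha E^{-1/2}$ gives $E\le\Lambda(r,w)$.

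**Step 6: the other classes.** We have $\mathcal B_{\rm bal}(r,w)\subset\mathcal B(r)$ for every $w$. Letting $w\to\infty$ in (4.1) gives $\operatorname{Eff}(\mathcal B(r))\le1+r^2$.

When $w=0$, the sequences of Step 4 with $\delta=0$ lie in $\mathcal B_+(r)$. So $\operatorname{Eff}(\mathcal B_+(r))\le\mathrm e^{r^2}$.

For $r>1$, use the data and the matrix $Z$ of Step 4 with $u=1$ and $w=0$, so that $\Lambda=\mathrm e$. Change only the pooled instrument, multiplying $z_i$ by $1/K$ in the cells $k>K/r^2$. Shrink $\Theta_n$ so that also $\sum_{k\le K/r^2}\vartheta_k\sim\pi K/r^2$.

Now $\mu\sim\pi\sqrt K/r$. For $\delta=0$ we have $r_n\to r$, so the sequences lie in $\mathcal B_+(r)$, and $\pi\sqrt K|CI_W|\to2c_\alpha r$ in probability. Step 5 applies with $x>c_\alpha rE^{-1/2}$ and gives $E\le\mathrm e\,r^2$. ∎

### C.3 Proof of Proposition 4.1

Let $\mathbb E_n$ denote expectation when $\theta$ equals $\theta_i$ with probability proportional to $s_i^2$, and $T=\theta+\mathcal N$ with $\mathcal N$ independent of $\theta$. Then $\theta\ge0$, $\mathbb E_n\theta\to m_1$ and $\mathbb E_n\theta^2\to m_2$.

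Any combination of $f_1,f_2,f_3$ has the form

$$
a\sqrt Kz/\|z\|+b\{M_WA\Pi+A(V-\gamma e)\}/\sigma+b'Ae/\sigma_e.
$$

For the corresponding $c$,

$$
\frac{c^\top D}{\sigma K}\to am_1+bm_2,\qquad\frac{c^\top\Gamma c}{\sigma_e^2K}\to a^2+2abm_1+b^2(m_2+1)+2b'^2.
$$

By (A.2),

$$
\frac{\sigma_e^2\mathcal I_3}{\sigma^2K}\to m_2-\min_{a,b}\lim_n\mathbb E_n(\theta-a-bT)^2.
$$

The minimum is attained at $b=(m_2-m_1^2)/(1+m_2-m_1^2)>0$ and $a=(1-b)m_1$.

Fix these values. Let $\phi$ be smooth and not identically zero, with $0\le\phi\le b$ and compact support in $\{x:a+bx\le-b\}$. Lemma A.4, balance and (A.2) give

$$
\frac{\sigma_e^2\mathcal I}{\sigma^2K}\ge m_2-\mathbb E_n\{\theta-a-bT-\phi(T)\}^2-(1+2m_1)\epsilon-o(1).
$$

Where $\phi(T)>0$ we have $\theta-a-bT\ge b$. So including $\phi$ lowers the mean square by at least $b\,\mathbb E_n\phi(T)$. By Markov's inequality, $\theta\in[0,3m_1]$ with probability at least $1/2$ for large $n$. Hence $\mathbb E_n\phi(T)$ is bounded below by a positive constant that depends only on $m_1$ and $\phi$. For small $\epsilon$, $\liminf\mathcal I/\mathcal I_3$ therefore exceeds one by an amount that does not depend on the sequence. ∎
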